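# Push-sum Distributed Dual Averaging with I.I.D. Communication Delays: A Sharp Tail Threshold at $(\log t)/t$ for Non-increasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu, Yuan, Zhang and Zhang proved that push-sum distributed dual averaging (PS-DDA) converges at rate $\mathcal O(T^{-1/2})$ under fixed delays, with a constant exponential in the largest delay. We determine how far this extends to i.i.d., possibly unbounded, delays $\tau$. The results concern running averages and Lipschitz convex costs, and hold on every deterministic, uniformly strongly connected sequence of directed graphs. Suitable step sizes give worst-case expected error $\mathcal O(T^{-1/2})$ if and only if $\mathbb E\tau<\infty$. If $\mathbb P(\tau>t)=\mathcal O(\log t/t)$, the error is still at most $T^{-1/2+o(1)}$. This condition is sharp. Every non-increasing tail bound that is not $\mathcal O(\log t/t)$ admits a delay law under which PS-DDA almost surely fails to converge, for all non-increasing step sizes, on a fixed one-dimensional problem. In contrast, a power-law tail of exponent $a\in(0,1)$ gives the best worst-case rate $T^{-a/2+o(1)}$. Thus longer delays can restore convergence.

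**Index Terms.** Distributed optimization, push-sum, distributed dual averaging, random delays, lower bounds.

## I. Introduction

In sensor networks and computing clusters, agents often minimize a sum of private costs by exchanging messages over directed, changing links. Most messages arrive quickly, but a few may be very late. A guarantee expressed through the largest delay then says little, and one would like to know which features of the delay distribution matter.

Dual averaging is due to Nesterov [2], and its distributed form to Duchi, Agarwal and Wainwright [3]. Tsianos, Lawlor and Rabbat [5] combined it with the push-sum protocol [4], which removes the need for doubly stochastic weights. Nedić and Olshevsky [6] developed push-sum optimization over time-varying directed graphs.

Several works treat delays and losses. Push-sum averaging with bounded random delays is studied in [7]. Variants that transmit running sums tolerate bounded losses or delays in optimization [8], [9], and logarithmically growing outages in averaging [10]. For distributed stochastic approximation without push-sum, a bound on any positive moment of the age of information suffices [11].

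The closest work is [1]. It proves the rate $\mathcal O(T^{-1/2})$ for PS-DDA with fixed delays on time-varying graphs, infers from this bound that longer delays worsen convergence, and proposes random delays for future study. We know of no published rate or lower bound for PS-DDA with unbounded delays. For i.i.d. delays, our contributions are as follows.

1. We locate the threshold for convergence. Tails of order $\log t/t$ preserve the exponent $1/2$. Any monotone tail bound that is not of this order admits a law that defeats every non-increasing step size.
2. We prove a lower bound for every graph sequence, delay law and step-size rule. Together with an upper bound in which the mean replaces the maximum delay, it shows that the rate of [1] survives exactly when the mean is finite.
3. We find the exact exponent for power-law tails. It follows that convergence is not monotone in the delays.

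Section II describes the model. Section III states and proves the results. Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $y_+=\max\{y,0\}$ and $y\wedge r=\min\{y,r\}$. For a random variable, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Logarithms are natural.

## II. Preliminaries and Formulation

### A. Problem Formulation

There are $m\ge2$ agents, who minimize $f=\frac1m\sum_{i=1}^m f_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$. They communicate over deterministic directed graphs with loop-free edge sets $\mathcal E(t)$, $t\ge0$. Let $d_j(t)\le m$ be one plus the out-degree of agent $j$.

**Assumption 1.** There is an integer $B\ge1$ such that $\bigcup_{t=kB}^{(k+1)B-1}\mathcal E(t)$ is strongly connected for every $k\ge0$.

**Assumption 2.** Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $f$ has a minimizer $x^*$ in $\mathcal X$. The proximal function $\psi\ge0$ is $1$-strongly convex, and $\psi(x^*)\le R^2$.

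### B. PS-DDA Algorithm

At time $s$, agent $j$ divides its pair $(w_j(s),z_j(s))$ into $d_j(s)$ equal shares. It keeps one and sends one along each outgoing edge. The message to $i$ arrives at time $s+1+\tau_{ji}(s)$. Let $\mathcal I_i(t)$ be the set of pairs $(j,s)$ whose message reaches $i$ at time $t$. Starting from $w_i(0)=1$ and $z_i(0)=0$,

$$
\begin{aligned}
w_i(t+1)&=\frac{w_i(t)}{d_i(t)}+\sum_{(j,s)\in\mathcal I_i(t+1)}\frac{w_j(s)}{d_j(s)},\\
z_i(t+1)&=\frac{z_i(t)}{d_i(t)}+\sum_{(j,s)\in\mathcal I_i(t+1)}\frac{z_j(s)}{d_j(s)}+g_i(t),\\
x_i(t)&=\arg\min_{x\in\mathcal X}\Big\{\Big\langle \frac{z_i(t)}{w_i(t)},x\Big\rangle+\frac{\psi(x)}{\alpha(t)}\Big\},\qquad t\ge0.
\end{aligned}\tag{1}
$$

Here $\alpha(t)>0$, and $g_i(t)$ is a subgradient of $f_i$ at $x_i(t)$. With fixed delays this is the algorithm of [1], started at the minimizer of $\psi$ on $\mathcal X$. As in [1], the output is the running average:

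$$\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t),\qquad \mathrm{Err}_i(T)=f(\hat x_i(T))-f(x^*).$$

**Example 1.** For $0<\theta<1$, take $\mathcal X=[0,1]$ and $\psi(x)=x^2/2$, and give every agent the cost

$$\varphi_\theta(x)=\max\{\theta-x,\ (x-\theta)/4\}.$$

The subgradient used is the left derivative. Then $x_i(t)=1\wedge\big(-\alpha(t)z_i(t)/w_i(t)\big)_+$, and therefore

$$g_i(t)\in\{-1,\tfrac14\},\qquad g_i(t)=\tfrac14\ \Longrightarrow\ z_i(t)<0.\tag{2}$$

### C. Random Delay Model

**Assumption 3.** The delays $\tau_{ji}(s)$ are independent copies of a random variable $\tau$ with values in $\{0,1,2,\dots\}$.

Thus every message arrives, possibly out of order. A message is *in transit* at time $t$ if it is sent before $t$ and arrives after $t$. Put

$$\bar F(r)=\mathbb P(\tau>r),\qquad M(r)=1+\mathbb E[\tau\wedge r]=1+\sum_{k<r}\bar F(k).$$

Finitely many delay nodes cannot represent unbounded delays, so we use the space-time graph with vertices $(j,s)$. From $(j,s)$ there is a *holding arc* to $(j,s+1)$, and one arc for each message, ending where and when that message arrives. Each of these arcs $e$ carries the weight $q_e=w_j(s)/d_j(s)$.

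A *token* moves by choosing outgoing arcs uniformly at random. Given the delays, a token started at a uniform agent at time $0$ visits $(i,t)$ with probability $w_i(t)/m$. For $s\le t$, let $h_{t,u}(j,s)$ be the probability, given the delays, that a token started at $(j,s)$ visits a vertex with time in $[t-u,t]$. The fraction of the total weight held by the agents is

$$W(t)=\frac1m\sum_iw_i(t)=\frac1m\sum_jh_{t,0}(j,0).\tag{3}$$

## III. The Convergence and Its Limits

### A. Main Results

Assumptions 1–3 hold throughout. In bounds on expectations, the $o(1)$ terms depend only on $m$, $B$ and the delay law.

**Theorem 1.** *Let $\alpha(t)=R/(L\sqrt{t+1})$, and let $i$ be any agent.*

*(a) If $\mathbb E\tau<\infty$, then $\mathbb E\,\mathrm{Err}_i(T)\le CRL/\sqrt T$, where $C$ depends only on $m$, $B$ and $\mathbb E\tau$.*

*(b) If $\bar F(t)=\mathcal O(\log t/t)$, then $\mathrm{Err}_i(T)\le RL\,T^{-1/2+o(1)}$, both in expectation and almost surely.*

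Our main result shows that the tail bound in (b) cannot be relaxed, even if one asks only for convergence.

**Theorem 2.** *Let $H:\{0,1,\dots\}\to(0,1]$ be non-increasing, with $\limsup_{t\to\infty}tH(t)/\log t=\infty$. There is a delay law with $\bar F\le H$ that has the following property. Run Example 1 with $\theta=1/120$ on any graph sequence satisfying Assumption 1. Then almost surely, simultaneously for all non-increasing step-size sequences,*

$$\limsup_{T\to\infty}\ \max_i\mathrm{Err}_i(T)\ge\frac1{120}.$$

The value $1/120$ is the error of the starting point. The next bound applies to every delay law.

**Theorem 3.** *For every delay law, graph sequence and $T\ge1$, there is a problem on $[0,1]^2$, with $R=1$, $L=\sqrt2$ and a fixed subgradient rule, such that*

$$\max_i\mathbb E\,\mathrm{Err}_i(T)\ge\frac1{5400}\sqrt{\frac{M(T)}{BT}}.$$

*This holds for all positive step sizes, even if they are non-monotone, random and different for different agents.*

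**Theorem 4.** *Suppose $\bar F(t)\sim c_0t^{-a}$ with $c_0>0$ and $0<a<1$. With $\alpha(t)=(R/L)(t+1)^{a/2-1}$, every agent satisfies $\mathrm{Err}_i(T)\le RL\,T^{-a/2+o(1)}$, both in expectation and almost surely. No step-size rule gives a better exponent for the worst-case expected error.*

**Corollary 1.** *Fix any graph sequence.*

1. *Some step-size rule gives expected error $\mathcal O(T^{-1/2})$, uniformly over agents and problems with $R=1$ and $L=\sqrt2$, if and only if $\mathbb E\tau<\infty$.*
2. *For each $a\in(0,1)$, there is a law under which PS-DDA fails as in Theorem 2, and a stochastically larger law under which it converges at rate $T^{-a/2+o(1)}$.*

The first item follows from Theorems 1(a) and 3, since $M(T)\to1+\mathbb E\tau$. For the second, take $H(t)=(t+1)^{-a}$ in Theorem 2 and $\bar F=H$ in Theorem 4.

**Remark 1.** The idea behind Theorem 2 is as follows. If a fraction $p$ of the messages takes at least $N$ steps, the agents' weight drains to about $e^{-cpN}$ before those messages arrive. When $pN\gg\log N$, this is smaller than any power of $N$. A step size small enough for this period is too small once the weight has returned.

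**Remark 2.** Theorem 2 uses the monotonicity of $\alpha$, which is also assumed in [1]. Theorems 2 and 3 concern algorithm (1). They make no claim about the running-sum variants of [8]–[10].

### B. Proof of Results

We first prove seven lemmas.

**Lemma 1.** *For $r\ge1$, a token started at $(j,s)$ visits on average at most $U(r)=8Br/M(r)$ vertices with time in $[s,s+r)$. The average is over both the token and the delays.*

*Proof:* Time increases along arcs, so each delay can be revealed when the token chooses the corresponding message. The delays $\xi_1,\xi_2,\dots$ of its successive messages are therefore independent copies of $\tau$.

Each agent has an outgoing edge in any $2B$ consecutive steps, and the token then leaves with probability at least $1/2$. Given the past, a stay at an agent thus contains at most $4B$ vertices on average.

Let $J$ be the least $n$ with $\sum_{l\le n}(1+\xi_l\wedge r)\ge r$. Only the first $J$ stays meet $[s,s+r)$, and the event $J\ge l$ is decided before stay $l$ begins. Wald's identity gives $M(r)\,\mathbb EJ\le2r$, which proves the bound. ∎

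Call $[s,t]$ *connected* if every vertex of time $s$ has a directed path to every vertex of time $t$. Let $K(t)$ be the least $k\le t$ for which $[t-k,t]$ is connected, with $K(t)=t$ if there is none. Every arc passes on a fraction at least $1/m$, and $w_i(0)=W(0)=1$. Hence

$$w_i(t)\ge m^{-K(t)}\,W(t-K(t)).\tag{4}$$

**Lemma 2.** *Let $\ell=\lfloor k/(2m)\rfloor$. Put $\eta(k)=m2^m\bar F(\ell)^{\ell/B-2}$ if $\ell>2B$, and $\eta(k)=1$ otherwise. Then $\mathbb P(K(t)>k)\le\eta(k)$ for all $t$, and $\eta(k)^{1/k}\to0$.*

*Proof:* We may assume $k<t$ and $\ell>2B$. Take $m$ consecutive stages of length $2\ell$ in $[t-k,t]$. In the first half of a stage, at least $\ell/B-2$ messages leave any given nonempty proper set of agents. The probability that none arrives within the stage is at most $\bar F(\ell)^{\ell/B-2}$.

Outside an event of probability at most $\eta(k)$, this happens for no set and no stage. The set reached from any agent then grows in each stage until it contains all agents. The limit holds because $\bar F(\ell)\to0$. ∎

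The next lemma combines the dual averaging argument of [2] with the monotonicity of a dual objective under splitting and merging, an idea found in Pang [12]. Put $\Theta(T)=\max_{t\le T}\|1/W(t)\|_4$.

**Lemma 3.** *For deterministic non-increasing step sizes,*

$$\mathbb E\sum_{t=0}^T\big[f(x_i(t))-f(x^*)\big]\le\frac{R^2}{\alpha(T+1)}+m^4S^3L^2\,\Theta(T)\sum_{t=0}^T\alpha(t),$$

*where $S=1+\sum_{k\ge1}m^k\eta(k-1)^{1/4}<\infty$.*

*Proof:* Index the variables by vertices, and define

$$\Phi_v(x)=\langle z_v/w_v,\,x-x^*\rangle+\psi(x)/\alpha_v,\qquad \mu_v=\Phi_v(x_v)=\min_{\mathcal X}\Phi_v.$$

For an arc $e:u\to v$, put $\Delta_e=\|x_v-x_u\|$. Strong convexity gives $\Phi_u(x_v)\ge\mu_u+\Delta_e^2/(2\alpha_u)$. Let $v=(j,t+1)$. By (1), $\psi\ge0$ and $\alpha_v\le\alpha_u$,

$$w_v\mu_v\ge\sum_{e:u\to v}q_e\Big(\mu_u+\frac{\Delta_e^2}{2\alpha_u}\Big)+\langle g_j(t),x_v-x^*\rangle.$$

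Sum this over the vertices with times $1,\dots,T+1$. The arcs leaving $u$ have total weight $w_u$, so the $\mu$-terms telescope. What remains comes from the vertices of time $0$, where $\mu_u\ge0$, and from the arcs that start by time $T+1$ and end later. These arcs have total weight $m$, and on them $\mu_u\le\Phi_u(x^*)\le R^2/\alpha(T+1)$. Hence

$$\sum_{t=0}^T\sum_j\langle g_j(t),x_j(t+1)-x^*\rangle+\sum_{e:u\to v}\frac{q_e\Delta_e^2}{2\alpha_u}\le\frac{mR^2}{\alpha(T+1)},\tag{5}$$

where the last sum is over the arcs ending by time $T+1$.

By convexity and Lipschitz continuity,

$$f_j(x_i(t))-f_j(x^*)\le\langle g_j(t),x_j(t+1)-x^*\rangle+L\|x_j(t+1)-x_j(t)\|+L\|x_i(t)-x_j(t)\|.$$

The first norm is $\Delta_e$ for a holding arc. The second is at most the sum of $\Delta_e$ over the arcs inside $[t-K(t),t]$. Indeed, if this interval is connected, an undirected simple path of such arcs joins $(i,t)$ to $(j,t)$. Otherwise $K(t)=t$, and holding arcs lead back to the common starting point.

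Let $n(s)=1+\#\{k\ge1:K(s+k)\ge k\}$. In the sum over $j$ and $t$, an arc starting at time $s$ is counted at most $mn(s)$ times. Moreover,

$$mn(s)L\Delta_e-\frac{q_e\Delta_e^2}{2\alpha(s)}\le\frac{\alpha(s)m^2n(s)^2L^2}{2q_e}.$$

At most $m$ arcs leave $(j,s)$, each with $q_e\ge w_j(s)/m$. Thus (5) gives

$$\sum_{t=0}^T\big[f(x_i(t))-f(x^*)\big]\le\frac{R^2}{\alpha(T+1)}+\frac{m^3L^2}2\sum_{s=0}^T\sum_j\frac{\alpha(s)n(s)^2}{w_j(s)}.$$

Lemma 2 and Minkowski's inequality give $\|n(s)\|_4\le S$. By (4) and Hölder's inequality,

$$\|1/w_j(s)\|_2\le\sum_{k=0}^sm^k\,\mathbb P(K(s)=k)^{1/4}\,\|1/W(s-k)\|_4\le S\,\Theta(T).$$

The Cauchy–Schwarz inequality finishes the proof. ∎

It remains to control $W$. Define

$$\Psi(\lambda)=\lambda+\mathbb E[1-e^{-\lambda\tau}],\qquad A=2m^6,\qquad\lambda_r=\Psi^{-1}(A\bar F(r)),\qquad\Lambda(T)=\sum_{r<T}\lambda_r.$$

The function $\Psi$ is an increasing bijection of $[0,\infty)$. So $\lambda_r$ is non-increasing and tends to zero.

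**Lemma 4.** *Let $s\le t$ and $u\ge0$ be integers.*

*(a) If $Z$ messages sent at times $\ge s$ are in transit at time $t$, then $h_{t,0}(j,s)\ge m^{-Z}$.*

*(b) $\mathbb E\,h_{t,u}(j,s)^{-5}\le\exp\big(\sum_{r<t-s}\lambda_{\max\{r,u\}}\big)$. In particular, $\Theta(T)\le e^{\Lambda(T)/5}$.*

*Proof:* Both parts use induction on $t-s$. If $t-s\le u$, then $h_{t,u}(j,s)=1$. Otherwise it is the average of the values at the ends of the outgoing arcs, where an arc ending after $t$ contributes zero.

(a) If no arc from $(j,s)$ ends after $t$, all the averaged values are at least $m^{-Z}$. Otherwise the holding arc alone contributes at least $m^{-1}m^{-(Z-1)}$.

(b) Write the claimed bound as $\phi(t-s)$, and let $t-s=r+1$ with $r\ge u$. Condition on the delays $\tau_1,\dots,\tau_n$ of the $n=d_j(s)$ outgoing arcs, where $\tau_1=0$ belongs to the holding arc. The values at later vertices are independent of these delays.

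If all $\tau_l\le r$, convexity and the monotonicity of $\lambda_r$ bound the conditional expectation by

$$\frac1n\sum_l\phi(r-\tau_l)\le\frac{\phi(r)}n\sum_le^{-\lambda_r\tau_l}.$$

The opposite event has probability at most $m\bar F(r)$. On it, the holding arc gives the bound $m^5\phi(r)$. For $n\ge2$, the expectation is therefore at most

$$\phi(r)\Big(1-\tfrac12\mathbb E[1-e^{-\lambda_r\tau}]+m^6\bar F(r)\Big)=\phi(r)\big(1+\tfrac12\lambda_r\big)\le\phi(r+1).$$

For $n=1$ it is at most $\phi(r)$. The bound on $\Theta$ follows from (3), convexity and $\|\cdot\|_4\le\|\cdot\|_5$. ∎

**Lemma 5.** *Always $\Lambda(T)\le A\,\mathbb E\tau$. If $\bar F(t)=\mathcal O(\log t/t)$, then $\Lambda(T)=o(\log T)$.*

*Proof:* The first claim follows from $\lambda_r\le A\bar F(r)$. For the second we may thus assume $\mathbb E\tau=\infty$. Then $\lambda_r>0$, and monotone convergence gives

$$G_r:=\Psi(\lambda_r)/\lambda_r\to\infty,\qquad\lambda_r=A\bar F(r)/G_r.$$

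The inequality $1-e^{-y}\ge y/(1+y)$ implies $\tau\wedge r\le(r+1/\lambda)(1-e^{-\lambda\tau})$. Hence

$$M(r)\le(r+1/\lambda_r)\Psi(\lambda_r)=Ar\bar F(r)+G_r.\tag{6}$$

Choose $b$ such that $Ar\bar F(r)\le b\log T$ whenever $T\ge2$ and $r\le T$. The indices $r<T$ with $M(r)\le2b\log T$ form an initial segment, on which $\sum\bar F(r)\le2b\log T$. Since $G_r\to\infty$, they contribute $o(\log T)$ to $\Lambda(T)$.

For the other indices, (6) gives $G_r\ge M(r)/2\ge M(r+1)/4$. Therefore

$$\lambda_r\le4A\,\frac{M(r+1)-M(r)}{M(r+1)}\le4A\log\frac{M(r+1)}{M(r)}.$$

These indices contribute at most $4A\log M(T)=\mathcal O(\log\log T)$. ∎

For power laws we sharpen Lemma 4. The comparison of two walkers in one environment is a standard device for random walks in random environments [13].

We also use the Dynkin–Lamperti theorem [14, Sec. XIV.3]. Consider i.i.d. nonnegative variables whose tail is regularly varying with index $-a\in(-1,0)$, and let $S_y$ be their largest partial sum not exceeding $y$. As $y\to\infty$, $(y-S_y)/y$ converges in law to the density $\frac{\sin\pi a}{\pi}x^{-a}(1-x)^{a-1}$ on $(0,1)$.

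**Lemma 6.** *If $\bar F(t)\sim c_0t^{-a}$ with $0<a<1$, then $\Theta(T)\le T^{1-a+o(1)}$.*

*Proof:* Here $M(r)$ has order $r^{1-a}$, so $U(r)=\mathcal O(r^a)$. Also $\lambda_r=\mathcal O(1/r)$, because $\Psi(\lambda)\ge(1-e^{-1})\bar F(1/\lambda)$. Fix $\epsilon\in(0,1/2)$, and put $t=s+r$, $u=\lfloor\epsilon r\rfloor$ and $h=h_{t,u}(j,s)$. All estimates as $r\to\infty$ are uniform in $(j,s)$.

*Step 1: two tokens share few messages.* Start two tokens at $(j,s)$, independent given the delays. In each move, advance the token with the earlier time, or both if their times agree. Stop when both times are at least $t$. By Lemma 1, there are at most $2U(r)$ moves on average. The earlier time increases at each move, so each move uses delays not seen before.

Let $\Delta$ be the difference of the two times, capped at $r$. If $\Delta\ge1$ and the earlier token advances by $\zeta$, then $\Delta^a$ falls by at most

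$$\Delta^a-(\Delta-\zeta)_+^a\le\Delta^{a-1}(\zeta\wedge\Delta).$$

The conditional mean of this is at most $\Delta^{a-1}M(\Delta)\le C$. If $\Delta=0$, then $\Delta^a$ cannot fall.

Let $Y$ count the moves in which both tokens leave the same vertex and that vertex sends a message. In such a move, exactly one token takes the holding arc with probability at least $1/m$. So $\Delta^a$ rises on average by at least $\mathbb E[(\tau\wedge r)^a]/m\ge c\log r$. Summing over the moves gives $r^a\ge c\log r\;\mathbb EY-2CU(r)$. Hence $\mathbb EY=o(r^a)$.

*Step 2: $h$ is rarely small.* For a set $\mathcal S\subseteq[0,\infty)$, let

$$\chi(\mathcal S)=\sup_{y\in\mathcal S}\Big(1-\frac{2}{\epsilon r}\big|y-(1-\tfrac\epsilon2)r\big|\Big)_+.$$

Let $\mathcal R_1,\mathcal R_2$ be the sets of times visited by the tokens, measured from $s$. Then $h\ge\bar\chi:=\mathbb E[\chi(\mathcal R_1)\mid\text{delays}]$.

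Generate the moves from two independent sequences of i.i.d. copies of $\tau$, one for each token. A token taking a message consumes the next term of its sequence as the delay. If both take the same message, both consume a term, and the first token's term is used. Let $\mathcal S_1,\mathcal S_2$ be the sets of partial sums of the sequences, including $0$. These two sets are independent.

Cap all elapsed times and partial sums at $r$, which does not change $\chi$. Until a token stops, its capped time differs from its capped partial sum by at most

$$(\text{its total number of arcs})+\sum_{\text{shared messages}}(\xi\wedge r+\xi'\wedge r),$$

where $\xi,\xi'$ are the two consumed terms. When it stops, its capped time is $r$. By monotonicity the same bound covers all later elements of both sets. The mean of this bound is at most $U(r)+2M(r)\,\mathbb EY=o(r)$.

It follows that $\mathbb E|\chi(\mathcal R_l)-\chi(\mathcal S_l)|\to0$ for $l=1,2$. With $\gamma_r=\mathbb E\chi(\mathcal S_1)$, we get

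$$\mathbb E\bar\chi=\gamma_r+o(1),\qquad\mathbb E\bar\chi^2=\mathbb E[\chi(\mathcal R_1)\chi(\mathcal R_2)]=\gamma_r^2+o(1).$$

Apply the Dynkin–Lamperti theorem at $y=(1-\epsilon/2)r$. Since $y-S_y\le\epsilon y/4$ implies $\chi(\mathcal S_1)\ge1/2$, we have $\liminf\gamma_r\ge2c_a\epsilon^{1-a}$, where $c_a\in(0,1)$ depends only on $a$. Chebyshev's inequality gives $\mathbb P(h<c_a\epsilon^{1-a})\to0$.

By Lemma 4(b), $\mathbb Eh^{-5}\le e^{r\lambda_u}$ stays bounded. Hölder's inequality now yields

$$\mathbb Eh^{-4}\le2(c_a\epsilon^{1-a})^{-4}\qquad\text{for all }r\ge r_\epsilon.\tag{7}$$

*Step 3: iteration.* Let $\rho(r)=\sup\{\mathbb Eh_{t,0}(j,s)^{-4}:0\le t-s\le r\}$, which is at most $m^{4r}$. Given the delays, let $\nu(v)$ be the probability that $v$ is the first vertex visited with time in $[t-u,t]$. Then

$$h_{t,0}(j,s)=\sum_v\nu(v)h_{t,0}(v),\qquad\sum_v\nu(v)=h.$$

The numbers $\nu(v)$ depend only on messages sent before $t-u$, and the numbers $h_{t,0}(v)$ only on the other messages. Jensen's inequality and independence give $\mathbb Eh_{t,0}(j,s)^{-4}\le\rho(\epsilon r)\,\mathbb Eh^{-4}$. By (7),

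$$\rho(r)\le\max\big\{\rho(r_\epsilon),\ 2(c_a\epsilon^{1-a})^{-4}\rho(\epsilon r)\big\}.$$

Iterating this inequality gives

$$\limsup_{r\to\infty}\frac{\log\rho(r)}{\log r}\le4(1-a)+\frac{\log(2c_a^{-4})}{\log(1/\epsilon)}.$$

Let $\epsilon\to0$, and note that $\Theta(T)^4\le\rho(T)$ by (3). ∎

The last lemma is deterministic and underlies both lower bounds.

**Lemma 7.** *Suppose the scalar recursion for $z$ in (1) obeys (2). For any delays and any $T$, at least $mT/12$ pairs $(i,t)$ with $1\le t\le T$ satisfy $z_i(t)\le-1/4$.*

*Proof:* Let $V(t)$ be the sum of $|z|$ over the agents and the messages in transit, plus $\frac38\#\{i:g_i(t)=\frac14\}$. Then $V(0)=0$ and $V(t)\ge0$. Splitting and merging do not increase a sum of absolute values. So $V(t+1)-V(t)\le\sum_ic_i$, where

$$c_i=|z|-|z-g|+\tfrac38\big(\mathbf 1\{g'=\tfrac14\}-\mathbf 1\{g=\tfrac14\}\big)$$

with $z=z_i(t+1)$, $g=g_i(t)$ and $g'=g_i(t+1)$. Always $c_i\le11/8$. If $z>-1/4$, then $c_i\le-1/8$, as the three cases show:

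- If $g=-1$, then $|z|-|z+1|\le-1/2$.
- If $g=1/4$ and $g'=-1$, then $c_i\le1/4-3/8$.
- If $g=g'=1/4$, then $z<0$ by (2), and $c_i=-1/4$.

If $n$ pairs satisfy $z_i(t)\le-1/4$, we obtain $0\le V(T)\le\frac{11}8n-\frac18(mT-n)$. Hence $n\ge mT/12$. ∎

*Proof of Theorem 1:* By Lemmas 3 and 4, the sum $\sum_{t=0}^T[f(x_i(t))-f(x^*)]$ has mean at most

$$RL\big(\sqrt{T+2}+2m^4S^3e^{\Lambda(T)/5}\sqrt{T+1}\big).$$

By convexity this sum is at least $T\,\mathrm{Err}_i(T)$. Lemma 5 gives both bounds in expectation. In (a), the estimate $\bar F(\ell)\le\mathbb E\tau/\ell$ bounds $S$ in terms of $m$, $B$ and $\mathbb E\tau$.

The sum is nonnegative and non-decreasing in $T$. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ give the almost sure bound. ∎

*Proof of Theorem 2:*

*Step 1: the law.* Put $D_3=0$ and $p_2=1$. For $k=3,4,\dots$, let $\kappa_k=k(D_k+1)$, and choose an integer $N_k$ such that

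$$\log N_k\ge\kappa_k^8,\qquad p_k:=\frac{\kappa_k\log N_k}{N_k}\le\min\Big\{2^{-k}H(kN_k),\ \frac{p_{k-1}}2\Big\}.$$

Then put $D_{k+1}=kN_k$. Such a choice exists because the hypotheses on $H$ imply $\limsup_NNH(kN)/\log N=\infty$ for each $k$.

For each $k\ge3$, let $\tau$ be uniform on $\{N_k,\dots,kN_k\}$ with probability $p_k$. Let $\tau=0$ with the remaining probability. Then

$$\bar F(t)\le\sum_{k:\,kN_k>t}2^{-k}H(kN_k)\le H(t).$$

Fix a graph sequence. We drop the subscript $k$, and all limits are as $k\to\infty$. Call a message *long* if its delay exceeds $D$. This has probability between $p$ and $2p$, and a long message has delay at least $N$.

*Step 2: the weights collapse.* Suppose a token started at time $0$ has entered no long message before time $s$. It then visits a vertex in $[s,s+D]$, and reaches one with an outgoing message before time $s+D+2B$. So it enters a long message during $[s,s+D+2B)$ with conditional probability at least $p/2$. After that it visits no further vertex up to time $N$. For $N/24\le t\le N$, therefore,

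$$\mathbb EW(t)\le(1-p/2)^{\lfloor t/(D+2B)\rfloor}\le2N^{-k/(96B)}.$$

By Markov's inequality and a union bound, with probability $1-o(1)$,

$$w_i(t)\le N^{-5}\quad\text{for all }i\text{ and all }N/24\le t\le N.\tag{8}$$

*Step 3: the weights recover.* By Lemma 2 there is an integer $b=o(\log N)$ with $\eta(b)\le N^{-3}$. With probability $1-o(1)$, we have $K(t)\le b$ for all $t\le kN$. Since $W(s+1)\ge W(s)/m$, inequality (4) then gives

$$w_i(t)\ge m^{-b}\,W((t-b)_+)\qquad\text{for }t\le kN.\tag{9}$$

Let $\ell=\lceil(\log N)^{3/4}/p\rceil$, which is $o(N)$. For a fixed interval $I$ of $\ell$ times, let $Z_I$ be $m^2D$ plus the number of long messages sent during $I$. Then $\mathbb EZ_I\le m^2(D+2p\ell)=o(\log N)$. At any time, at most $m^2D$ messages that are not long are in transit. By Lemma 4(a) and Markov's inequality, with probability $1-o(1)$,

$$h_{s',0}(j,s)\ge m^{-Z_I}\ge N^{-1/4}\quad\text{for all }j\text{ and all }s\le s'\text{ in }I.\tag{10}$$

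Fix $t\in[2N,kN]$, and take $I_0=[0,\ell)$ and $I_1=(t-b-\ell,t-b]$. At least $\lfloor\ell/B\rfloor$ messages are sent during $I_0$. For large $k$, all delays that bring such a message into $I_1$ lie in $[N,kN]$. So each arrives during $I_1$ independently with probability at least $p\ell/(kN)$. Since

$$\Big\lfloor\frac\ell B\Big\rfloor\frac{p\ell}{kN}\ge\frac{(\log N)^{1/2}}{2Bk\kappa}\to\infty,$$

one of them does so with probability $1-o(1)$.

By (9), and (10) for $I_0$, this message carries weight at least $m^{-b-1}N^{-1/4}$. By (10) for $I_1$, we get $W(t-b)\ge m^{-b-2}N^{-1/2}$. A second use of (9) gives $\min_iw_i(t)\ge m^{-2b-2}N^{-1/2}\ge1/N$.

The failure probability is $o(1)$ uniformly in $t$. By Markov's inequality, with probability $1-o(1)$,

$$\min_iw_i(t)\ge1/N\quad\text{for all but }o(kN)\text{ times }t\in[2N,kN].\tag{11}$$

*Step 4: no step size suits both periods.* The events (8) and (11) involve only the delays, and their probabilities tend to one. Almost surely, both hold for infinitely many $k$. Take a large such $k$ and any non-increasing $\alpha$.

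Suppose $\alpha(N)\ge N^{-4}$. By (8), $\alpha(t)/w_i(t)\ge N\ge4$ on $[N/24,N]$. On that interval, $z_i(t)\le-1/4$ forces $x_i(t)=1$. By Lemma 7 this happens for at least $mN/12-mN/24$ pairs. Some agent therefore has $\hat x_i(N)\ge1/24$, and

$$\mathrm{Err}_i(N)\ge\frac14\Big(\frac1{24}-\frac1{120}\Big)=\frac1{120}.$$

Suppose instead $\alpha(N)<N^{-4}$. Since $|g_i|\le1$, we have $|z_i(t)|\le mt$. At the times covered by (11), it follows that $x_i(t)\le mkN^{-2}=o(1)$. Only $o(kN)$ other times lie in $[1,kN]$. Hence $\hat x_i(kN)=o(1)$ and $\mathrm{Err}_i(kN)=1/120-o(1)$. ∎

*Proof of Theorem 3:* Let $U=U(T)\ge4$, $\sigma=(384U)^{-1/2}$ and $\theta=\sigma/24$. Take $\psi(x)=\|x\|^2/2$ and

$$f_i(x)=\varphi_\theta([x]_1)+\sigma(1-[x]_2),$$

using the left derivative in the first coordinate. The minimum is $0$, and the update separates by coordinates. On $[0,1]^2$ we have $f\ge\underline f-\theta/4$, where $\underline f(x)=[x]_1/4+\sigma(1-[x]_2)$ is affine and nonnegative.

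The second coordinate of $z_i(t)$ is $-\sigma u_i(t)$. Here $u_i(t)$ is the sum, over vertices $(j,s)$ with $1\le s\le t$, of the probability given the delays that a token from $(j,s)$ visits $(i,t)$. Lemma 1 gives $\mathbb E\sum_i\sum_{t\le T}u_i(t)\le mTU$. On average, at most $mT/24$ pairs thus have $u_i(t)>24U$. By Lemma 7, on average at least $mT/24$ pairs satisfy both

$$[z_i(t)]_1\le-1/4\qquad\text{and}\qquad u_i(t)\le24U.$$

At each such pair, $\underline f(x_i(t))\ge\sigma/2$. This is clear if $[x_i(t)]_2\le1/2$. Otherwise the agent's ratio of step size to weight is at least $1/(48\sigma U)=8\sigma$, so $[x_i(t)]_1\ge2\sigma$.

Since $\underline f$ is affine and nonnegative,

$$\frac1m\sum_i\mathbb E\,\mathrm{Err}_i(T)\ge\frac\sigma{48}-\frac\theta4=\frac1{96}\sqrt{\frac{M(T)}{3072BT}}.$$

Finally, $96\sqrt{3072}<5400$. ∎

*Proof of Theorem 4:* By Lemmas 3 and 6, the expected sum of the errors up to time $T$ is at most

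$$RL\big((T+2)^{1-a/2}+T^{1-a+o(1)}\,T^{a/2}\big).$$

Both upper bounds follow as in Theorem 1. Since $M(T)$ has order $T^{1-a}$, Theorem 3 gives a lower bound of order $T^{-a/2}$. ∎

## IV. Examples

The table applies the theorems to several delay laws on any fixed graph sequence, such as the eight-agent periodic sequence of [1]. The rates are worst-case expected errors under the best step sizes.

| Delay tail $\bar F(t)$ | Behaviour of PS-DDA |
|---|---|
| Geometric, or $\sim t^{-3/2}$ | Exact order $T^{-1/2}$ |
| $\sim 1/t$ | Between order $\sqrt{\log T/T}$ and $T^{-1/2+o(1)}$ |
| $\sim(\log t)/t$ | Between order $(\log T)/\sqrt T$ and $T^{-1/2+o(1)}$ |
| Law of Theorem 2 with $H(t)\sim(\log t)(\log\log t)/t$ | Fails on Example 1 ($\theta=1/120$) for all non-increasing step sizes |
| $\sim t^{-1/2}$ | $T^{-1/4+o(1)}$ |

The law in the fourth row has finite moments of every order below one. The law in the last row has an infinite moment of order $1/2$. So no moment condition of order below one guarantees convergence with non-increasing step sizes, although much heavier power-law tails allow it.

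## V. Conclusions

For i.i.d. delays, the $\mathcal O(T^{-1/2})$ rate of PS-DDA extends exactly to the laws with finite mean. The exponent $1/2$ persists for all tails of order $\log t/t$. Beyond that order, no monotone tail bound guarantees convergence with non-increasing step sizes. Two questions remain open. One is the precise size of the factor $T^{o(1)}$ in Theorems 1(b) and 4. The other is whether step sizes that may increase again can ensure convergence for every delay law.
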